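# MULTI-ARMED BANDITS WITH DISCOUNT FACTOR NEAR ONE: A SHORT PROOF OF THE LEAST FAILURES THEOREM

Claude

*Autonomous unpublished manuscript*

Kelly (1981) showed that, as the discount factor tends to one, the optimal policy for a Bernoulli bandit converges to the rule which pulls an arm with fewest failures and breaks ties in favour of most successes. His proof uses asymptotic bounds on the Gittins index and a regular variation condition on the prior. Here the theorem is deduced from three elementary inequalities describing the effect of a single observation. Regular variation is not needed: it is enough that the prior give positive probability to every interval $(z,1)$. Priors with an isolated atom at one, for which the original statement needs a correction, are also dealt with.

*AMS subject classifications.* Primary 90C40, 62L05; secondary 62L15.

*Key words and phrases.* Bernoulli bandit, Gittins index, least failures rule, discount optimality, optimal stopping.

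**1. Introduction.** Consider $n$ arms whose unknown success probabilities $\theta_1,\dots,\theta_n$ are drawn independently from a distribution $F$ on $[0,1]$. At each time $t=0,1,\dots$ one arm is pulled, and yields a success ($R(t)=1$) or a failure ($R(t)=0$). Given the parameters, successive pulls are independent Bernoulli trials. The choice of arm may depend on all earlier outcomes, and a policy is judged by

$$E\Big[\sum_{t=0}^{\infty}\beta^tR(t)\Big],\qquad 0<\beta<1 .$$

The least failures rule looks at the arms with fewest failures so far, and pulls one of those among them with most successes. Kelly (1981, Theorem 4.5) identified this rule as the limit of the optimal policy as $\beta\to1$, assuming that the support of $F$ reaches one and that $1-F(1-z)$ varies regularly at the origin. We give a short proof which assumes only that

$$P(z<\theta_1<1)>0\qquad\text{for all } z<1. \tag{1}$$

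Every prior allowed by Kelly satisfies (1) unless it has an isolated atom at one. For such a prior we show that his conclusion is false, except in the case of a two-point prior, where the least failures rule is optimal for every $\beta$.

The substance of the theorem is that, for $\beta$ near one, a single failure lowers the Gittins index by more than any fixed number of successes raises it. Kelly proves this by finding the power of $1-\beta$ at which each index approaches one. He obtains an upper bound from an arm which reveals its parameter, and a lower bound from a family of stopping boundaries and a random walk estimate. Regular variation is then used to match the two. We know of no other proof; the survey of Jacko (2019, Section 5.3.2) reports the result with its condition on the prior.

Our argument computes no rates. Charge $\lambda$ for each pull of an arm, with $\lambda$ chosen so that the best expected profit is zero. After $k$ successes the profit is still bounded as $\beta\to1$. A failure then leaves at most $1-\lambda$ times that profit, less a positive constant. Since $\lambda\to1$, the result is eventually negative. Section 2 defines the profit and states the index theorem of Gittins, which is Kelly's starting point too and is the only result we quote without proof. The argument just outlined occupies Section 3, and Section 4 draws the conclusions. Kelly's rates of convergence and his results on average reward are not rederived.

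That a success raises the index goes back to Bellman (1956). More general comparisons between priors were obtained by Berry and Fristedt (1979), Gittins and Wang (1992) and Yu (2011). These hold for every discount factor, whereas the comparison needed here can fail when $\beta$ is small. Kelly cites Bellman's result; below it follows from the same inequalities as the main step.

**2. Bernoulli bandit processes.** An arm is in state $(s,f)$ if it has produced $s$ successes and $f$ failures. Its posterior distribution is then proportional to the measure

$$dF_{s,f}(\theta)=\theta^s(1-\theta)^f\,dF(\theta),$$

whose total mass is at most one. We leave these measures unnormalized. Indices and policies are considered only at states with $F_{s,f}\ne0$; under (1) this excludes nothing.

A *stopping rule* $\tau$ specifies how many further times to pull an arm. We require that $1\le\tau\le\infty$ and that the event $\{\tau>t\}$ be determined by the first $t$ further outcomes. The same rules are thus available in every state. Let $P_\theta$ refer to trials with success probability $\theta$, and put

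$$W_\tau(\theta)=\sum_{t=0}^{\infty}\beta^tP_\theta(\tau>t),\qquad\text{so that}\qquad 1\le W_\tau\le(1-\beta)^{-1}.$$

Under $P_\theta$ the outcome of pull $t+1$ is independent of $\{\tau>t\}$, so the expected discounted reward earned by $\tau$ is $\theta W_\tau(\theta)$. The Gittins index, the supremum of expected discounted reward per unit of expected discounted time, is therefore

$$\nu_\beta(s,f)=\sup_\tau\frac{\int\theta\,W_\tau\,dF_{s,f}}{\int W_\tau\,dF_{s,f}}\in[0,1]. \tag{2}$$

Call a policy for the $n$-armed bandit *$\beta$-optimal* if it maximizes the expected discounted reward from every initial state $\mathbf x=(s_1,f_1,\dots,s_n,f_n)$.

THEOREM 2.1 (Gittins). *A policy is $\beta$-optimal if and only if, from every initial state, it almost surely pulls at each stage an arm whose current index is maximal.*

See Gittins (1979), or Weber (1992) for a short proof.

We use the standard interpretation of the index as a fair charge for a pull, as in Weber (1992). For $\lambda\in[0,1]$ define the *profit*

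$$V(s,f)=\sup_\tau\int(\theta-\lambda)\,W_\tau\,dF_{s,f},$$

where the dependence on $\beta$ and $\lambda$ is suppressed. As $\tau$ varies, the denominator in (2) stays between two positive constants. Hence

$$V(s,f)\ \text{ is positive, zero or negative according as }\ \nu_\beta(s,f)-\lambda\ \text{ is.} \tag{3}$$

**3. Inequalities for Bernoulli bandits.** Let

$$c(s,f)=\min_{0\le a\le1}\int(\theta-a)^2\,dF_{s,f}\ \ge 0.$$

This number depends on neither $\beta$ nor $\lambda$. Under (1) it is strictly positive, because $F_{s,f}$ gives mass to every interval $(z,1)$ and so is not concentrated at one point.

LEMMA 3.1. *For every prior $F$ and all $\beta\in(0,1)$, $\lambda\in[0,1]$ and $s,f\in\mathbb Z_+$,*

$$V(s+1,f)\ge\lambda V(s,f)+c(s,f), \tag{4}$$

$$V(s,f+1)\le(1-\lambda)V(s,f)-c(s,f), \tag{5}$$

$$\beta V(s+1,f)\le V(s,f)+1. \tag{6}$$

PROOF. Multiply each of the identities

$$\begin{aligned}(\theta-\lambda)\,\theta&=\lambda(\theta-\lambda)+(\theta-\lambda)^2,\\ (\theta-\lambda)(1-\theta)&=(1-\lambda)(\theta-\lambda)-(\theta-\lambda)^2\end{aligned}$$

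by $W_\tau$ and integrate with respect to $F_{s,f}$. Since $W_\tau\ge1$, we have $\int(\theta-\lambda)^2W_\tau\,dF_{s,f}\ge c(s,f)$. Taking suprema over $\tau$ gives (4) and (5).

Given $\tau$, let $\tau'$ be the rule which pulls once, stops if the outcome is a failure, and otherwise goes on to follow $\tau$. Then $W_{\tau'}=1+\beta\theta W_\tau$, so

$$V(s,f)\ge\int(\theta-\lambda)\,dF_{s,f}+\beta\int(\theta-\lambda)\,W_\tau\,dF_{s+1,f}.$$

The first integral is at least $-1$. Taking the supremum over $\tau$ gives (6). □

THEOREM 3.2. *Assume* (1), *and let $s,f\in\mathbb Z_+$.*

(i) *For every $\beta\in(0,1)$,* $\ \nu_\beta(s,f+1)<\nu_\beta(s,f)<\nu_\beta(s+1,f)$.

(ii) *For each $k\in\mathbb Z_+$ and all $\beta$ sufficiently close to one,* $\ \nu_\beta(s+k,f+1)<\nu_\beta(s,f)$.

PROOF. Throughout take $\lambda=\nu_\beta(s,f)$, so that $V(s,f)=0$. Then (4) and (5) give $V(s,f+1)<0<V(s+1,f)$, and (i) follows from (3).

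For (ii), iteration of (6) gives

$$V(s+k,f)\le k\beta^{-k},\qquad k=0,1,\dots. \tag{7}$$

We first deduce that $\lambda\to1$ as $\beta\to1$. Let $\ell=\liminf_{\beta\to1}\lambda$ and $M_k=\int\theta^k\,dF_{s,f}$. The rule $\tau\equiv\infty$ has $W_\tau=(1-\beta)^{-1}$, so (7) implies

$$M_{k+1}-\lambda M_k\le(1-\beta)k\beta^{-k}.$$

Letting $\beta\to1$ along a sequence on which $\lambda\to\ell$, we find $M_{k+1}\le\ell M_k$, and hence $M_k\le\ell^k$ for all $k$. On the other hand, for each $z\in(0,1)$, condition (1) makes $M_k$ at least a positive constant times $z^k$. Thus $\ell=1$.

Now fix $k$. By (5) and (7),

$$V(s+k,f+1)\le(1-\lambda)k\beta^{-k}-c(s+k,f).$$

As $\beta\to1$ the right side tends to $-c(s+k,f)<0$, and (ii) follows from (3). □

**4. The least failures rule.** For a state $\mathbf x=(s_1,f_1,\dots,s_n,f_n)$, let $S(\mathbf x)$ be the set of arms which maximize $s_i$ among those which minimize $f_i$. The least failures rule $\pi_{\rm LF}$ chooses uniformly from $S(\mathbf x)$.

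Following Kelly, call a policy $\pi$ *symmetric Markov* if the distribution $\pi(\mathbf x)$ of the arm it pulls depends only on the current state $\mathbf x$, and gives equal probability to arms in the same state. By Theorem 2.1 such a policy can be $\beta$-optimal: choose uniformly among the arms of maximal index. Let $\pi_\beta$ be any $\beta$-optimal symmetric Markov policy.

THEOREM 4.1. *Assume* (1). *For each $\mathbf x\in\mathbb Z_+^{2n}$ there is a $B<1$ such that*

$$\pi_\beta(\mathbf x)=\pi_{\rm LF}(\mathbf x)\qquad\text{for all }\beta\in(B,1).$$

PROOF. Let $i\in S(\mathbf x)$ and $j\notin S(\mathbf x)$. If $f_j=f_i$ then $s_j<s_i$, and $\nu_\beta(s_j,f_j)<\nu_\beta(s_i,f_i)$ by Theorem 3.2(i). Otherwise $f_j\ge f_i+1$, and the two parts of Theorem 3.2 give

$$\nu_\beta(s_j,f_j)\le\nu_\beta(s_i+s_j,f_i+1)<\nu_\beta(s_i,f_i)$$

for $\beta$ close to one. There are finitely many pairs $(i,j)$, and the arms in $S(\mathbf x)$ are all in the same state. So for all $\beta$ above some $B<1$ the arms of maximal index are exactly those in $S(\mathbf x)$. By Theorem 2.1 the distribution $\pi_\beta(\mathbf x)$ is then carried by $S(\mathbf x)$, and by symmetry it is uniform there. □

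REMARK 4.2. Kelly's hypotheses are that $F(z)<1$ for all $z<1$, that $F(z)>0$ for some $z<1$, and that $1-F(1-z)$ varies regularly at the origin with an exponent $\rho\ge0$. If $F$ has no atom at one, the first of these is already condition (1). In general, the only priors which satisfy his hypotheses but not (1) are

$$F=p\,\delta_1+(1-p)H,\qquad 0<p<1, \tag{8}$$

where $\delta_1$ is the unit mass at one and $H$ is a distribution on $[0,u]$ for some $u<1$. For these $1-F(1-z)=p$ near the origin, so that $\rho=0$. But one failure removes all posterior mass near one, and the exponent does not increase by one as asserted in the proof of his Lemma 4.3.

The next result settles this remaining case, and plays no part in the proof of Theorem 4.1. Its first part is the effect which Kelly (1981, Remark 4.14), using a theorem of Berry and Fristedt (1979), noted for priors bounded away from one. Here it appears once every arm has failed.

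PROPOSITION 4.3. *Let $F$ have the form* (8), *and let $n\ge2$.*

(i) *If $H$ is not a point mass, there is a state $\mathbf x$ with $\pi_\beta(\mathbf x)\ne\pi_{\rm LF}(\mathbf x)$ for every $\beta\in(0,1)$.*

(ii) *If $H$ is a point mass, then $\pi_{\rm LF}$ is $\beta$-optimal for every $\beta\in(0,1)$, so one may take $\pi_\beta=\pi_{\rm LF}$.*

PROOF. (i) Choose $k$ with $k/(k+1)\ge u$, so that $h(\theta)=\theta^k(1-\theta)$ is strictly increasing on $[0,u]$. The measure $F_{0,1}$ is carried by $[0,u]$ and is not concentrated at one point, and $dF_{k,2}=h\,dF_{0,1}$. Take $\lambda=\nu_\beta(0,1)$, which lies in $[0,u]$. In the identity

$$(\theta-\lambda)h(\theta)=h(\lambda)(\theta-\lambda)+(\theta-\lambda)\big(h(\theta)-h(\lambda)\big)$$

the last term is positive for all $\theta\in[0,u]$ other than $\lambda$. As in the proof of (4),

$$V(k,2)\ge h(\lambda)V(0,1)+\int(\theta-\lambda)\big(h(\theta)-h(\lambda)\big)\,dF_{0,1}>0,$$

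since $V(0,1)=0$. Hence $\nu_\beta(k,2)>\nu_\beta(0,1)$. In the state $\mathbf x=(k,2,0,1,\dots,0,1)$, which $\pi_{\rm LF}$ reaches with positive probability, $\pi_\beta$ must therefore pull arm 1, while $\pi_{\rm LF}$ does not.

(ii) Let $H$ be concentrated at $a<1$. An arm which has failed has index $a$. An arm which has not failed has index at least its posterior mean (take $\tau\equiv1$), and this exceeds $a$. Moreover $\nu_\beta(s,0)$ is non-decreasing in $s$, by (3) and (4) with $\lambda=\nu_\beta(s,0)$. So $\pi_{\rm LF}$ always pulls an arm of maximal index, and Theorem 2.1 applies. □
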